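# User-Level Locally Private Thresholding Bandits and Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pure exploration when each user pulls up to $m$ arms and local differential privacy must cover everything she observes. For thresholding bandits, we determine the number of users needed, for every $m$ and every privacy level $\epsilon$. When $\epsilon\le1$, it is $\epsilon^{-2}$ times the sum of three terms: the length of the answer, $\log(1/\delta)$ for error probability $\delta$, and the non-private sample complexity divided by $m$. The bounds are minimax optimal up to universal constants with a fixed budget, and up to an iterated logarithm with fixed confidence and unknown gaps. For every identification problem, we show that the same law holds as $\delta\to0$, up to a factor $\log\min\{m,K\}$, where $K$ is the number of arms. We prove that this factor is necessary in general, although it is absent for thresholding and best arm identification. The lower bounds hold for fully interactive protocols.

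## 1 Introduction

In pure exploration, a learner pulls arms in order to answer a question about their means. The thresholding problem asks which means exceed a level $\tau$ (Chen et al., 2014; Locatelli et al., 2016). Its difficulty is governed by $H=\sum_i(\mu_i-\tau)^{-2}$. Barbara, Lazzaro and Pike-Burke (2025) studied it under local differential privacy (LDP) and found that, for small $\epsilon$, privacy multiplies $H$ by a factor of order $\epsilon^{-2}$.

Their guarantee protects a single reward. In a mobile health study or a recommender system, one person produces many rewards, and it is the person who needs protection. Suppose each user can make $m$ pulls. Keeping one reward per user wastes the others. Spending $\epsilon/m$ on each reward needs $m$ times more users still. Assigning each user to one arm and applying a user-level mean estimator does better, but needs order $K\log(1/\delta)/\epsilon^2$ users or more, however large $m$ is.

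This paper determines what $m$ pulls per user are worth. The answers are expressed through

$$
U(I,N)=\frac{I}{\min\{\epsilon,\epsilon^2\}}+\frac{N}{m\min\{1,\epsilon^2\}},\tag{1}
$$

where $I$ is an amount of information to be communicated and $N$ is a number of pulls. We consider three settings.

- **Fixed budget setting.** With tolerance $\zeta$ and at most $s$ arms above $\tau-\zeta$, the minimax number of users for error $\delta$ has order
$$U\Big(s\log\frac{eK}{s}+\log\frac1\delta,\ \frac{K}{\zeta^2}\log\frac s\delta\Big).$$
For $\epsilon\le1$ and $m\ge K/\zeta^2$, the dependence on $K$ is logarithmic. The learner pays essentially only for arms near or above the threshold, as with the sparse vector technique of central privacy (Dwork and Roth, 2014), but without a trusted curator.
- **Fixed confidence setting.** With unknown gaps $\Delta_1\le\dots\le\Delta_K$, the optimal expected number of users has order $U\big(K+\log\frac1\delta,\ \sum_i\Delta_i^{-2}\log\frac i\delta\big)$, up to an iterated logarithm that disappears for large $m$ or small $\delta$.
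- **General identification.** For any problem with non-private characteristic time $T^*$, the asymptotic number of users per unit of $\log(1/\delta)$ lies between constant multiples of $U(1,T^*)$ and $U(1,T^*\log(e\min\{m,K\}))$. Thresholding and best arm identification attain the lower end. For $\epsilon\le1$, testing the Euclidean distance of the means from a reference attains the upper end.

Section 2 gives the model and the private test on which the algorithms are built. Sections 3, 4 and 5 treat the three settings, each with an algorithm followed by a lower bound. Section 6 concludes. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Related Work

**Pure Exploration.** Characteristic times and change-of-measure bounds are developed by Kaufmann et al. (2016) and Garivier and Kaufmann (2016). Malloy and Nowak (2014) study the $\log s$ dependence of sequential sparse recovery. Collaborative exploration (Hillel et al., 2013; Tao et al., 2019) seeks a linear speed-up across agents with few rounds and no privacy constraint.

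**Privacy in Bandits.** Reward-level LDP is studied by Ren et al. (2020) for regret, Azize et al. (2026) for best arm identification, and Barbara et al. (2025) for thresholding. Huang et al. (2023) formulate user-level LDP for federated bandits and prove regret lower bounds. We know of no earlier characterization for pure exploration under user-level LDP.

**User-Level Local Privacy.** The closest results concern passive data. Acharya, Liu and Sun (2023) show that, for distribution estimation with enough users, $m$ samples per user can be worth $m$ times as many users. Kent, Berrett and Yu (2024) obtain such rates for means up to logarithms. They also identify an entropy barrier at $m=\infty$, which corresponds to the first term of (1), and show that sparse estimation becomes feasible in high dimension. In these works every sample is a complete observation. A bandit user must divide her $m$ pulls among the arms, and Theorem 5.2 shows that the linear speed-up can then fail.

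**Techniques.** The following ideas come from earlier work.

- Linear-cost noisy conjunctions and backtracking walks are due to Feige et al. (1994).
- Thresholding a user's binomial count and splitting a large privacy budget appear in Acharya et al. (2023).
- Exploring and then verifying follows Karnin (2016).
- Our random boxes are a form of precision sampling (Andoni et al., 2011).
- A logarithmic cost for an unknown scale arises in the search for a biased coin (Jamieson et al., 2016; Grossman and Moshkovitz, 2020).

### 2.2 Thresholding Bandits

There are $K$ arms with independent rewards in $[0,1]$. Arm $i$ has mean $\mu_i$ and gap $\Delta_i=|\mu_i-\tau|$. The resource we count is the number $n$ of users.

**Fixed Budget Thresholding Bandits.** Given a tolerance $\zeta>0$, a set of arms is *valid* if it contains every arm with $\mu_i\ge\tau+\zeta$ and no arm with $\mu_i\le\tau-\zeta$. The learner must stop after contacting at most $n$ users. Its loss $\mathcal L$ is the indicator that its output is not valid. An environment is *$s$-sparse* if at most $s$ arms have $\mu_i>\tau-\zeta$. Taking $s=K$ imposes no restriction.

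**Fixed Confidence Thresholding Bandits.** Here the learner decides when to stop. It is *$\delta$-correct* if it returns a set other than $\{i:\mu_i\ge\tau\}$ with probability at most $\delta$, and stops almost surely whenever all gaps are positive.

### 2.3 Differential Privacy

#### 2.3.1 User-Level Locally Private Bandits

All users face the same arms and receive independent rewards. The learner may contact any user at any time, including one contacted before. That user pulls some arms and sends a message from a countable set. She may choose each arm using the transcript, her earlier observations and her own coins. She makes at most $m$ pulls in total.

Her *record* consists of these coins, arms and rewards. The learner sees only the *transcript*, which consists of its own random seed and the messages.

**Definition 2.1.** For a finite transcript $z$, let $q_u(z\mid x)$ be the product of the conditional probabilities of user $u$'s messages in $z$ when her record is $x$. An algorithm is *$(\epsilon,m)$-LDP* if $q_u(z\mid x)\le e^\epsilon q_u(z\mid x')$ for all $u,z,x,x'$.

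For a single message, this says that an $\epsilon$-differentially private mechanism is applied to the whole record. For $m=1$, it includes the model of Barbara et al. (2025).

#### 2.3.2 Bernoulli Mechanism and Private Checks

For $y\in[0,1]$, the mechanism $\mathrm{PrivBern}(\epsilon)$ of Ren et al. (2020) outputs a bit with mean $\frac12+(y-\frac12)\tanh(\epsilon/2)$. Both output probabilities lie in $[\frac1{1+e^\epsilon},\frac{e^\epsilon}{1+e^\epsilon}]$. A user who sends one such bit therefore satisfies Definition 2.1, whatever function of her record $y$ is.

A *claim* $(i,\sigma,a,r)$ consists of an arm $i$, a sign $\sigma\in\{\pm1\}$, a level $a\in\mathbb R$ and a margin $r>0$. It is *false* if $\sigma(\mu_i-a)\le0$ and *safe* if $\sigma(\mu_i-a)\ge r$. It may be neither. Its *weight* is $r^{-2}$.

**Lemma 2.2.** *Let $\epsilon\le1$ and $\eta\in(0,1/2)$. For any list of claims of total weight $W$, there is a procedure* Check *that uses at most $C\epsilon^{-2}(1+W/m)\log(1/\eta)$ new users, each sending one $\mathrm{PrivBern}(\epsilon)$ bit. It accepts with probability at least $1-\eta$ if all claims are safe, and at most $\eta$ if some claim is false.*

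The proof is in Appendix A. The number of claims does not enter the cost. We say that Check *errs* if it rejects when all claims are safe or accepts when one is false.

### 2.4 Preliminary Notation

Throughout, $\epsilon>0$ and $\delta\in(0,1/4]$. The letters $c,C$ denote positive universal constants, and $x\lesssim y$ means $x\le Cy$.

We describe the algorithms for $\epsilon\le1$, where every user sends one bit. For $\epsilon>1$, put $k=\min\{m,\lfloor\epsilon\rfloor\}$ and $m'=\lfloor m/k\rfloor$. Each real user then plays $k$ consecutive users of the $(1,m')$ algorithm, which is $(\epsilon,m)$-LDP. Since $km'\ge m/2$ and $1/k\le2/\epsilon+1/m$,

$$
\frac1k\Big(I+\frac N{m'}\Big)\lesssim U(I,N)\qquad\text{whenever }I\lesssim N.
$$

The condition $I\lesssim N$ holds in each application. It therefore suffices to prove the upper bounds for $\epsilon\le1$.

## 3 Fixed Budget Case

### 3.1 Algorithm for the Fixed Budget Case

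The algorithm cuts the arms into blocks of $b$ consecutive arms. For each block it keeps a guess $\sigma_i\in\{\pm1\}$ for every arm, and walks on a tree to find and repair wrong guesses.

The arms of a block are the leaves of a complete binary tree with $b$ leaves. Nodes with no arms below them are deleted. We add a root above this tree, at depth $0$. Set

$$\zeta_d=\tfrac{\zeta}{2}\big(1+2^{-d/2}\big).$$

To *test* a node at depth $d\ge1$, run Check on the claims $(i,\sigma_i,\tau-\sigma_i\zeta_{d-1},\zeta_{d-1}-\zeta_d)$ for all arms $i$ below it. Tests become stricter with depth, so that borderline arms cannot stall the walk. Deeper nodes have fewer arms, which pays for the smaller margins. Every Check uses $\eta=e^{-16}/2$.

**Algorithm 1: Fixed budget thresholding with user-level LDP**

*Input:* $\tau,\zeta,s,\delta,\epsilon,m$ and a budget $n$.

1. Let $b$ be the largest power of two not exceeding $\max\{1,\min\{K,m\zeta^2\}\}$. Put $G=\lceil K/b\rceil$, $\ell_0=\log(3\min\{s,G\}/\delta)$ and $\ell_1=\log(3G/\delta)$.
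2. For each of the $G$ blocks, set all $\sigma_i=-1$, start at the root, and perform steps $t=1,2,\dots$:
   - At a leaf $i$, check the claim $(i,+1,\tau,\zeta/2)$. Set $\sigma_i=+1$ if it is accepted and $\sigma_i=-1$ otherwise. Move to the parent.
   - At any other node, test its children. If a child is rejected, move to one such child. Otherwise move to the parent or, if at the root, stay and record $\sigma$ as a *vote*.
   - Let $V_t$ be the number of votes so far. The *candidate* is the set of arms marked $+1$ in more than half of them. Finish the block once $2V_t\ge t+\ell$, where $\ell=\ell_0$ if the candidate is empty and $\ell=\ell_1$ otherwise.
3. Return the union of the final candidates, or $\emptyset$ if the budget runs out first.

**Theorem 3.1.** *Let $1\le s\le K$, $\tau\in\mathbb R$ and $\zeta>0$, with $\zeta\le1$ if $\epsilon>1$. Algorithm 1 is $(\epsilon,m)$-LDP. It has $\mathbb E[\mathcal L]\le\delta$ on every $s$-sparse environment provided that*

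$$
n\ge C\,U\Big(s\log\frac{eK}s+\log\frac1\delta,\ \frac K{\zeta^2}\log\frac s\delta\Big).
$$

The proof is in Appendix B.

### 3.2 Lower Bound for the Fixed Budget Case

**Theorem 3.2.** *Let $1\le s\le K$ and $\tau\pm\zeta\in[\frac14,\frac34]$. If an $(\epsilon,m)$-LDP algorithm with budget $n$ has $\mathbb E[\mathcal L]\le\delta$ on every $s$-sparse Bernoulli environment, then*

$$
n\ge c\,U\Big(s\log\frac{eK}s+\log\frac1\delta,\ \frac K{\zeta^2}\log\frac s\delta\Big).
$$

The proof is in Appendix D and uses the information inequalities of Appendix C. The two theorems match in all six parameters $K,s,\zeta,\delta,m,\epsilon$. Once $n$ exceeds a large constant multiple of the requirement at $\delta=1/4$, the minimax expected loss is $\exp(-\Theta(n/U(1,K/\zeta^2)))$.

## 4 Fixed Confidence Case

### 4.1 Algorithm for the Fixed Confidence Case

The gaps are now unknown. Each attempt uses Algorithm 1 to find a sign and a margin for every arm, and succeeds with constant probability. A single Check then verifies all the resulting claims at high confidence.

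**Algorithm 2: Fixed confidence thresholding with user-level LDP**

*Input:* $\tau,\delta,\epsilon,m$. For attempts $t=1,2,\dots$:

1. Put $\ell=\log(2^t/\delta)$, $k_0=\lceil\log_4(\ell+\log K)\rceil$ and $A=[K]$.
2. For phases $k=-k_0,-k_0+1,\dots$, until $A$ is empty:
   - Put $r_k=2^{-k}/\sqrt m$ and $\delta_k=1/(64(1+k^2))$.
   - Run Algorithm 1 on $A$ at the two thresholds $\tau\pm\frac32r_k$, with tolerance $r_k/2$, $s=|A|$, error $\delta_k$ and the budget of Theorem 3.1. Call the outputs $S^\pm$.
   - Record the claim $(i,+1,\tau,r_k)$ for each $i\in S^+$, and the claim $(i,-1,\tau,r_k)$ for each $i\in A\setminus(S^+\cup S^-)$. Remove these arms from $A$.
3. Check the $K$ recorded claims with $\eta=e^{-\ell}$. If they are accepted, return the arms with sign $+1$.

**Theorem 4.1.** *Algorithm 2 is $(\epsilon,m)$-LDP and $\delta$-correct. If the arms are indexed so that $0<\Delta_1\le\dots\le\Delta_K\le1$, then*

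$$
\mathbb E[n]\le1+C\,U\Big(K+\log\frac1\delta,\ \sum_{i=1}^K\frac1{\Delta_i^2}\Big[\log\frac i\delta+\log\log\Big(e+\frac{\max\{1,\epsilon\}}{m\Delta_i^2}\Big)\Big]\Big).
$$

The proof is in Appendix E.

### 4.2 Lower Bound for the Fixed Confidence Case

**Theorem 4.2.** *Fix $0<\Delta_1\le\dots\le\Delta_K$ with $\tau\pm\Delta_K\in[\frac14,\frac34]$. For every $\delta$-correct $(\epsilon,m)$-LDP algorithm, some Bernoulli environment with these gaps has*

$$
\mathbb E[n]\ge c\,U\Big(K+\log\frac1\delta,\ \sum_{i=1}^K\frac1{\Delta_i^2}\log\frac i\delta\Big).
$$

The proof, in Appendix F, applies even if the algorithm knows the gaps. The bound matches Theorem 4.1 except for the iterated logarithm, which is familiar from non-private exploration (Jamieson et al., 2014). That term is absorbed when $m\ge\max\{1,\epsilon\}/\Delta_1^2$, and also for all sufficiently small $\delta$.

## 5 General Identification Case

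Let $\mathcal D\subseteq[\frac14,\frac34]^K$ be a set of mean vectors, and let $\mathsf a$ be a non-constant map from $\mathcal D$ to a finite set of answers. Put $\mathrm{Alt}(\mu)=\{\lambda\in\mathcal D:\mathsf a(\lambda)\ne\mathsf a(\mu)\}$ and

$$
\frac1{T^*(\mu)}=\max_w\inf_{\lambda\in\mathrm{Alt}(\mu)}\sum_iw_i(\lambda_i-\mu_i)^2,
$$

where $w$ ranges over probability vectors. Up to universal constants, $T^*$ is the non-private characteristic time for Bernoulli arms. An algorithm is $\delta$-correct if it returns a wrong answer with probability at most $\delta$ whenever $\mu\in\mathcal D$, and stops almost surely if also $T^*(\mu)<\infty$.

We also define the cost of the cheapest box around $\mu$ that excludes all alternatives:

$$
T_\square(\mu)=\inf\Big\{\sum_ir_i^{-2}:\ r\in(0,\infty]^K,\ \text{each }\lambda\in\mathrm{Alt}(\mu)\text{ has }|\lambda_i-\mu_i|\ge r_i\text{ for some }i\Big\}.
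$$

Taking $w_i\propto r_i^{-2}$ gives $T^*\le T_\square$. Taking $r_i=(T^*)^{-1/2}$ gives $T_\square\le KT^*$. Finally, let

$$L=\log(e\min\{m,K\}),\qquad R(\mu)=\min\{T_\square(\mu),\,L\,T^*(\mu)\}.$$

### 5.1 Algorithm for the General Case

The algorithm estimates a reference point $v$ and verifies it with a procedure $\mathrm{Verify}(v,\ell)$, constructed in Appendix G. If $v$ has a cheap box, one Check suffices. Otherwise, deviations below $m^{-1/2}$ are detected by users who each pull a single arm $m$ times, and larger deviations by checking boxes with random side lengths.

**Algorithm 3: General identification with user-level LDP**

*Input:* $\mathcal D,\mathsf a,\delta,\epsilon,m$. For attempts $t=1,2,\dots$:

1. Put $\ell=\log(2^t/\delta)$. For each arm, let $\lceil\sqrt\ell\rceil$ users pull it once and apply $\mathrm{PrivBern}(\epsilon)$. Form the unbiased estimate $\hat\mu$.
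2. Choose $v\in\mathcal D$ minimizing $\|v-\hat\mu\|_\infty$ up to an additive $1/\ell$.
3. If $R(v)\le\ell$, run $\mathrm{Verify}(v,\ell)$. If it accepts, return $\mathsf a(v)$.

**Theorem 5.1.** *Algorithm 3 is $(\epsilon,m)$-LDP and $\delta$-correct. Whenever $T^*(\mu)<\infty$,*

$$
\limsup_{\delta\to0}\frac{\mathbb E[n]}{\log(1/\delta)}\le C\,U(1,R(\mu)).
$$

The proof is in Appendix G. For thresholding on $(\frac14,\frac34)^K$, we have $T_\square=T^*=H$. For best arm identification on the same cube, let $d_i$ be the suboptimality gaps, and give the best arm the smallest of them. The radii $d_i/2$ define an admissible box. Raising one suboptimal arm at a time shows that $T^*\ge\frac12\sum_id_i^{-2}$. Hence $T_\square\le8T^*$, and neither problem pays the factor $L$.

### 5.2 Lower Bound for the General Case

**Theorem 5.2.** *Consider Bernoulli arms and any $\delta$-correct $(\epsilon,m)$-LDP algorithm.*

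*(a) For every problem and every $\mu$ with $T^*(\mu)<\infty$,*
$$\mathbb E_\mu[n]\ge c\,U(1,T^*(\mu))\log(1/\delta).$$

*(b) Let $\epsilon\le1$, $K\ge2$ and $\mu^\circ=(\frac12,\dots,\frac12)$. Consider deciding whether $\|\mu-\mu^\circ\|_2\ge\frac14$ on $\mathcal D=[\frac14,\frac34]^K$. Then $T^*(\mu^\circ)=16K$, and for every $m$,*
$$\mathbb E_{\mu^\circ}[n]\ge c\,U\big(1,L\,T^*(\mu^\circ)\big)\log(1/\delta).$$

The proof is in Appendix H. An alternative in (b) may move $4^j$ arms by $2^{-j}/4$, for any $j$. A learner who sees all rewards can test every scale $j$ on the same data. The proof shows that a private message must divide its sensitivity among the scales.

## 6 Conclusion

For thresholding under user-level local privacy, the cost of communicating the answer and the cost of collecting evidence add, and only the second is divided by $m$. For general identification with $\epsilon\le1$, the worst-case asymptotic loss relative to this rule has order exactly $\log(e\min\{m,K\})$.

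Three questions remain. The fixed budget result is minimax for a given tolerance, and we have not obtained a sharp fixed budget exponent that adapts to unknown gaps. We have not proved that the iterated logarithm in Theorem 4.1 is necessary in this model. Finally, our users share the same reward distributions, and heterogeneous users need a separate analysis.

# Appendix

## A Proof of Lemma 2.2

A user can round a reward $X$ to a $\mathrm{Bernoulli}(X)$ bit. Thus $m$ pulls of an arm with mean $u$ give a count $S\sim\mathrm{Bin}(m,u)$.

**Lemma A.1.** *There is a function $\psi$ on $[0,1]$ such that $\Gamma_v(u)=\mathbb E_u\sin(S/\sqrt m-\psi(v))$ satisfies $|\Gamma_v(u)|\le\frac43\sqrt m\,|u-v|$ for all $u,v$, and $|\Gamma_v(u)|\ge\frac25\sqrt m\,|u-v|$ whenever $|u-v|\le m^{-1/2}$.*

*Proof.* Put $\theta=m^{-1/2}$, $y(u)=1-u+ue^{\mathrm i\theta}$ and $\psi(u)=m\arg y(u)$. Then
$$\Gamma_v(u)=|y(u)|^m\sin(\psi(u)-\psi(v)).$$
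We have $|y(u)|^2=1-2u(1-u)(1-\cos\theta)\in[1-\frac1{4m},1]$, so $|y(u)|^m\in[\sqrt3/2,1]$. Also $\psi'(u)=m\sin\theta/|y(u)|^2\in[0.84\sqrt m,\frac43\sqrt m]$. The upper bound follows. For the lower bound, $|\psi(u)-\psi(v)|\le\frac43<\frac\pi2$, and $|\sin x|\ge2|x|/\pi$ on this range. ∎

**A non-private scan.** For a claim with $\sigma=-1$, replace the reward $X$ by $1-X$ and $a$ by $1-a$. We may thus assume $\sigma=+1$. Drop claims with $a<0$, which cannot be false. Reject outright if a remaining claim has $a+r>1$, since it cannot be safe. Now $0\le a<a+r\le1$ for every claim.

Take the claims in turn. For each, pull its arm until the sum of the values $X-a-r/2$ reaches $1/r$. Accept if all claims are completed within $200W$ pulls, and otherwise stop and reject.

For a false claim, Hoeffding's lemma gives $\mathbb Ee^{4r(X-a-r/2)}\le1$. By Ville's inequality, the claim is ever completed with probability at most $e^{-4}<0.02$. For a safe claim, the increments are at most $1$ and have mean at least $r/2$. Wald's identity bounds its expected duration by $(1/r+1)/(r/2)\le4r^{-2}$. By Markov's inequality, a list of safe claims is accepted with probability at least $0.98$.

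**The users' experiments.** Call a claim *light* if its weight is at most $m/400$, and *heavy* otherwise. Pack the light claims greedily into at most $1+400W/m$ bins, each of weight at most $m/200$. One user can scan a bin. Her outcome has mean at least $0.98$ if the claims in the bin are all safe, and at most $0.02$ if one is false.

For a heavy claim, put $r'=\min\{r,m^{-1/2}\}$. By Lemma A.1, $\mathrm{Bin}(m,a)$ and $\mathrm{Bin}(m,a+r')$ are at total variation distance at least $\sqrt m\,r'/5$. Their likelihood ratio is monotone, so an event $\{S\ge k\}$ attains this distance. The user's outcome is the indicator of that event. Its mean $F(\mu_i)$ is nondecreasing in $\mu_i$. It is at most $F(a)$ if the claim is false, and at least $F(a)+\sqrt m\,r'/5$ if the claim is safe.

**The learner's scan.** Regard each bin and each heavy claim as a new arm. To pull it, ask a new user to run its experiment and send $\mathrm{PrivBern}(\epsilon)$ of the outcome. The mechanism multiplies differences of means by $\tanh(\epsilon/2)\ge\epsilon/3$.

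This gives one claim about each new arm. Its weight is $O(\epsilon^{-2})$ for a bin and $O(\epsilon^{-2}r^{-2}/m)$ for a heavy claim. If all original claims are safe, so are the new ones. If an original claim is false, so is a new one. The learner scans the new claims, using $O(\epsilon^{-2}(1+W/m))$ users. A majority over $O(\log(1/\eta))$ repetitions gives error $\eta$. ∎

## B Proof of Theorem 3.1

Privacy follows from Section 2.3.2. Call a step *bad* if one of its at most two Checks errs, and *good* otherwise. Given the past, a step is bad with probability at most $e^{-16}$. If $B_t$ counts the bad steps among $t$ consecutive steps, then $\exp(16B_t-t)$ and $\exp(4B_t-t)$ are supermartingales.

**Cost of a step.** A node at depth $d$ has at most $b2^{1-d}$ arms, and its margin is $\frac\zeta2(\sqrt2-1)2^{-d/2}$. Its test therefore has weight at most $47b/\zeta^2$. Each step uses $O(\epsilon^{-2}(1+b/(m\zeta^2)))$ users.

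**A potential.** Fix a block and put $e_i=\sigma_i(\tau-\mu_i)$. Call a node at depth $d$ *faulty* if some arm below it has $e_i\ge\zeta_d$. In a test at depth $d$, the claim about arm $i$ is false exactly when $e_i\ge\zeta_{d-1}$, and safe exactly when $e_i\le\zeta_d$. A good step therefore has the following properties.

1. If it moves down, it moves to a faulty node.
2. If it moves up from an internal node, that node is not faulty.
3. If it moves up from a leaf, the updated guess has $e_i<\zeta/2$, so the leaf is not faulty afterwards.
4. If it records a vote, every $e_i<\zeta$, so the vote is valid for the block.

Let $F$ be the set of faulty non-root nodes. Let $P$ be the set of non-root nodes on the path from the root to the current node. Define
$$\Phi=2|F\cup P|-|P|\ge0.$$
Updating a guess changes $F$ only inside $P$, and so leaves $\Phi$ unchanged. A downward move changes $\Phi$ by $-1$ if the new node is faulty, and by $+1$ otherwise. An upward move changes it by $-1$ if the node being left is not faulty, and by $+1$ otherwise. Votes do not change it. Hence every good move lowers $\Phi$ by one, and
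$$t-V_t\le\Phi_0+2B_t.\tag{2}$$

**Correctness.** If the candidate is invalid, property 4 shows that at least half the votes were bad steps. Finishing with an invalid candidate at level $\ell$ thus forces $4B_t\ge2V_t\ge t+\ell$. By Ville's inequality, this has probability at most $e^{-\ell}$.

Call a block *null* if all its arms have $\mu_i\le\tau-\zeta$. At most $s'=\min\{s,G\}$ blocks are non-null, and only for these can the empty set be invalid. The probability that any block finishes with an invalid candidate is therefore at most
$$s'e^{-\ell_0}+Ge^{-\ell_1}=2\delta/3.$$

**Number of steps.** If a block is unfinished after $t$ steps, then $2V_t<t+\ell_1$. By (2), $t\le\ell_1+2\Phi_0+4B_t$.

For a null block, the same bound holds with $\ell_0$. Indeed, either $2V_t<t+\ell_0$ and (2) applies, or the candidate is nonempty. In the second case it is invalid, so $4B_t\ge2V_t\ge t$.

Initially, only the ancestors of at most $s$ leaves, and those leaves themselves, can be faulty. Across all blocks, there are at most $2K/2^j$ non-root nodes of height $j$. Hence
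$$\sum_{\text{blocks}}\Phi_0\le2\sum_{j\ge0}\min\{s,2K/2^j\}\lesssim s\log(eK/s).$$
Put $Q=G(1+\ell_0)+s'(\ell_1-\ell_0)+2\sum_{\text{blocks}}\Phi_0$. Since $s'\log(G/s')\le s\log(eK/s)$,
$$Q\lesssim s\log(eK/s)+G\log(s/\delta).$$

Suppose the algorithm is unfinished after $t=\lceil2Q\rceil$ steps in total. Summing over blocks gives $t\le Q+4B_t$, where $B_t$ now counts all bad steps. Then $16B_t-t\ge t$, which has probability at most $e^{-t}\le\delta/3$.

**Conclusion.** If $m\zeta^2\ge1$, a step uses $O(\epsilon^{-2})$ users and $G\lesssim1+K/(m\zeta^2)$. If $m\zeta^2<1$, a step uses $O(\epsilon^{-2}/(m\zeta^2))$ users and $Q\lesssim K\log(s/\delta)$. In both cases, $\lceil2Q\rceil$ steps fit in the stated budget. ∎

## C Information Inequalities

For Bernoulli environments $\mu,\lambda\in[\frac14,\frac34]^K$, let $D(\mu,\lambda)$ be the Kullback–Leibler divergence between the laws of the transcript $Z$. On this range, $\mathrm{kl}(x,y)\le\frac{16}3(x-y)^2$.

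An *$m$-pull experiment* is an adaptive randomized procedure that makes at most $m$ pulls and then accepts or rejects. The next lemma adapts the contraction bound of Duchi et al. (2018). Factorizing the transcript is standard in the analysis of full interaction (Duchi and Rogers, 2019; Joseph et al., 2019).

**Lemma C.1.** *Suppose that an $(\epsilon,m)$-LDP algorithm stops almost surely under $\mu$, with $\mathbb E_\mu[n]<\infty$.*

*(i) If $\epsilon\le1$, there are acceptance probabilities $f_{u,z}$ of $m$-pull experiments such that, for all $\lambda$,*
$$D(\mu,\lambda)\le3\epsilon^2\,\mathbb E_\mu\sum_{u\le n}\big(f_{u,Z}(\lambda)-f_{u,Z}(\mu)\big)^2.$$

*(ii) For all $\lambda$, $D(\mu,\lambda)\le3\min\{\epsilon,\epsilon^2\}\,\mathbb E_\mu[n]$.*

*(iii) There is a probability vector $w$, not depending on $\lambda$, such that*
$$D(\mu,\lambda)\le8m\min\{1,\epsilon^2\}\,\mathbb E_\mu[n]\sum_iw_i(\lambda_i-\mu_i)^2.$$

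*(iv) If an output has probability at least $3/4$ under $\mu$ and at most $p\le1/4$ under $\lambda$, then $D(\mu,\lambda)\ge\frac14\log(1/p)$.*

*Proof.* Condition on the learner's seed, and average over it at the end. Number the users in order of first contact.

Fix a transcript $z$. Let $X$ be the record that user $u$ generates in environment $\lambda$ when all messages are held fixed at $z$. Put $g_u(z,\lambda)=\mathbb E[q_u(z\mid X)]$. Since users have independent rewards and coins,
$$\mathbb P_\lambda(z)=\prod_ug_u(z,\lambda).$$
For a transcript of positive probability, let $q_*=\inf_xq_u(z\mid x)>0$. By privacy, $q_u(z\mid x)=q_*(1+(e^\epsilon-1)h(x))$ with $h(x)\in[0,1]$. Generating $X$ and accepting with probability $h(X)$ is an $m$-pull experiment. If $f_{u,z}$ is its acceptance probability, then
$$g_u(z,\lambda)=q_*\big(1+(e^\epsilon-1)f_{u,z}(\lambda)\big).$$

Let $\rho_u=g_u(Z,\lambda)/g_u(Z,\mu)$, with $\rho_u=1$ for $u>n$. Then $|\log\rho_u|\le\epsilon\mathbf 1\{u\le n\}$, and
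$$D(\mu,\lambda)=\sum_u\mathbb E_\mu[-\log\rho_u]\le\epsilon\,\mathbb E_\mu[n].$$
Now $\mathbb E_\mu\rho_u$ is the probability of stopping when user $u$ alone faces $\lambda$. That change multiplies the probability of any finite transcript by at most $e^\epsilon$, so stopping remains almost sure. Hence $\mathbb E_\mu\rho_u=1$, and
$$\mathbb E_\mu[-\log\rho_u]=\mathbb E_\mu[\rho_u-1-\log\rho_u]\le\mathbb E_\mu\frac{(\rho_u-1)^2}{\rho_u}.$$
For $u\le n$, the last ratio is at most $(e^\epsilon-1)^2(f_{u,Z}(\lambda)-f_{u,Z}(\mu))^2$. Since $(e^\epsilon-1)^2\le3\epsilon^2$ for $\epsilon\le1$, this proves (i) and (ii).

For an $m$-pull experiment with pull counts $N_i$, Pinsker's inequality and the chain rule give
$$(f(\lambda)-f(\mu))^2\le\tfrac83\sum_i\mathbb E_\mu[N_i](\lambda_i-\mu_i)^2.$$
Since $\sum_iN_i\le m$, inserting this in (i) proves (iii) for $\epsilon\le1$. For $\epsilon>1$, apply data processing and the chain rule to all the pulls, of which there are at most $mn$.

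Finally, data processing gives $D(\mu,\lambda)\ge\frac34\log(1/p)-\log2\ge\frac14\log(1/p)$, which is (iv). ∎

## D Proof of Theorem 3.2

Let $\mu^S$ have mean $\tau+\zeta$ on $S$ and $\tau-\zeta$ elsewhere. Its only valid set is $S$. Put $k=\min\{s,\lceil K/2\rceil\}\ge s/2$.

**Information.** Under $\mu^\emptyset$, some set $S$ of size $k$ is returned with probability at most $\delta/\binom Kk$. Applying Lemma C.1(ii) and (iv) to $D(\mu^S,\mu^\emptyset)$,
$$12\min\{\epsilon,\epsilon^2\}\,n\ge\log\binom Kk+\log\frac1\delta\gtrsim s\log\frac{eK}s+\log\frac1\delta.$$

**Pulls.** For $|S|=k-1$, Lemma C.1(iii) gives
$$\sum_{i\notin S}D(\mu^S,\mu^{S\cup\{i\}})\le32\,m\min\{1,\epsilon^2\}\,n\zeta^2.$$
For $|S'|=k$ and $i\in S'$, let $p_i$ be the probability of returning $S'\setminus\{i\}$ under $\mu^{S'}$. Then $\sum_ip_i\le\delta$. By (iv) and Jensen's inequality,
$$\sum_{i\in S'}D(\mu^{S'\setminus\{i\}},\mu^{S'})\ge\frac k4\log\frac k\delta.$$
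Sum the first display over $S$ and the second over $S'$. The two left-hand sides agree. Since $k\binom Kk=(K-k+1)\binom K{k-1}$,
$$128\,m\min\{1,\epsilon^2\}\,n\zeta^2\ge(K-k+1)\log\frac k\delta\ge\frac K4\log\frac s\delta.$$
Adding the two lower bounds on $n$ proves the theorem. ∎

## E Proof of Theorem 4.1

**Correctness.** Every user sends one private bit. A wrong output requires the final Check to accept a false claim. In attempt $t$ this has probability at most $\delta2^{-t}$, and these bounds sum to $\delta$.

**Success of an attempt.** If both outputs in phase $k$ are valid, every claim recorded in that phase is safe, and every arm with $\Delta_i\ge2r_k$ is removed. Since $2\sum_{k\in\mathbb Z}\delta_k<0.1$ and $e^{-\ell}\le1/8$, each attempt returns an answer with probability at least $3/4$.

**Cost of an attempt.** Put $x_i=1/(m\Delta_i^2)$, and let $A_k$ be the set of arms active in phase $k$. By Theorem 3.1, a phase with $A_k\ne\emptyset$ uses at most a constant times
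$$\epsilon^{-2}\big[|A_k|+\log(1/\delta_k)+4^k|A_k|\log(|A_k|/\delta_k)\big]$$
users. For $k\ge0$, the middle term is dominated by the last. Over $k<0$, it sums to $O(k_0^2)=O(\ell+K)$. Also $|A|\log|A|\le\sum_{i\in A}\log(ei)$ for every $A\subseteq[K]$. A claim recorded in phase $k$ has weight $m4^k$. Including the final Check, an attempt therefore uses at most a constant times
$$\epsilon^{-2}\Big[K+\ell+\sum_i\sum_k\mathbf 1\{i\in A_k\}\Big(1+4^k\big(\ell+\log i+\log(2+|k|)\big)\Big)\Big]\tag{3}$$
users.

Let $k_i$ be the least $k\ge-k_0$ with $2r_k\le\Delta_i$, that is, with $4^k\ge4x_i$. Then
$$4^{k_i}\le\max\{16x_i,4^{-k_0}\}\le16x_i+\frac1{\ell+\log K}.$$
Given the past, a phase has an invalid output with probability at most $1/32$. Hence $\mathbb P(i\in A_k)\le32^{-(k-k_i)}$ for $k\ge k_i$. Summing geometric series gives
$$\mathbb E\sum_k\mathbf 1\{i\in A_k\}\,4^k(\ell+\log i)\lesssim1+x_i(\ell+\log i),$$
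$$\mathbb E\sum_k\mathbf 1\{i\in A_k\}\,4^k\log(2+|k|)\lesssim1+x_i+x_i\log\log(e+x_i).$$

The expected number of phases containing $i$ is at most $k_i+k_0+2$. We have $4^{k_i+k_0}\le\max\{1,64x_i(\ell+\log K)\}$ and $\ell+\log K\le(\ell+\log i)K/i$. Therefore
$$k_i+k_0\lesssim1+x_i(\ell+\log i)+\log(K/i).$$
Since $\sum_i\log(K/i)\le K$, the expectation of (3) is at most a constant times
$$\epsilon^{-2}\Big[K+\ell+\sum_ix_i\big(\ell+\log i+\log\log(e+x_i)\big)\Big].$$

**Conclusion.** Attempt $t$ is reached with probability at most $4^{1-t}$, and has $\ell\le2t\log(1/\delta)$. Summing over $t$ proves the bound. In particular, the algorithm stops almost surely. ∎

## F Proof of Theorem 4.2

For $\sigma\in\{\pm1\}^K$, consider the Bernoulli environment with means $\tau+\sigma_i\Delta_i$. Let $\bar n$ be the largest expected number of users over these environments. We may assume $\bar n<\infty$.

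**Information.** Under any one environment, some wrong answer has probability at most $\delta/(2^K-1)$. Compare with the environment for which that answer is right. Lemma C.1(ii) and (iv) give
$$12\min\{\epsilon,\epsilon^2\}\,\bar n\ge\log\frac{2^K-1}\delta\gtrsim K+\log\frac1\delta.$$

**Pulls.** Let $\sigma^i$ be $\sigma$ with its $i$th sign flipped. By Lemma C.1(iii),
$$\sum_i\Delta_i^{-2}D(\sigma,\sigma^i)\le32\,m\min\{1,\epsilon^2\}\,\bar n.$$
Let $p_i$ be the probability under $\sigma$ of returning the answer of $\sigma^i$. Since $\sum_ip_i\le\delta$, the $j$th largest $p_i$ is at most $\delta/j$. By (iv) and the rearrangement inequality,
$$\sum_i\Delta_i^{-2}D(\sigma^i,\sigma)\ge\frac14\sum_i\Delta_i^{-2}\log\frac1{p_i}\ge\frac14\sum_i\Delta_i^{-2}\log\frac i\delta.$$
The left-hand sides of these two displays have the same average over $\sigma$. Comparing the right-hand sides gives the second term of the theorem. ∎

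## G Proof of Theorem 5.1

**Lemma G.1.** *Let $\epsilon\le1$, $\ell\ge1$ and $v\in\mathcal D$ with $R(v)<\infty$. There is a procedure $\mathrm{Verify}(v,\ell)$ that uses at most $C\epsilon^{-2}(1+R(v)/m)\ell+K$ users, each sending one $\mathrm{PrivBern}(\epsilon)$ bit, such that:*

*(a) if $\mu\in\mathrm{Alt}(v)$, it accepts with probability at most $e^{-\ell}$;*

*(b) if $\|\mu-v\|_\infty\le1/(25\sqrt{m+R(v)})$, it rejects with probability at most $2K/\ell+e^{-\ell}$.*

*Proof.* Put $\theta=\mu-v$. To *check the box* with radii $r$, run Check on the claims $(i,+1,v_i-r_i,r_i/2)$ and $(i,-1,v_i+r_i,r_i/2)$ for all $i$ with $r_i<\infty$. Their total weight is $8\sum_ir_i^{-2}$. A claim is false if some $|\theta_i|\ge r_i$. All claims are safe if every $|\theta_i|\le r_i/2$.

If $R(v)=T_\square(v)$, choose an admissible box with $\sum_ir_i^{-2}\le2R(v)$ and check it with $\eta=e^{-\ell}$. Both properties follow, since $r_i\ge(2R(v))^{-1/2}$.

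Otherwise put $T=T^*(v)$, so that $R(v)=LT$, and let $w$ attain the maximum in the definition of $T^*(v)$. We accept only if both of the following tests accept. If $\mu\in\mathrm{Alt}(v)$, then $\sum_iw_i\theta_i^2\ge1/T$. So either the coordinates with $|\theta_i|\le m^{-1/2}$ contribute at least $1/(2T)$ to this sum, or the remaining coordinates do.

**Small deviations.** Write $\langle x,y\rangle_w=\sum_iw_ix_iy_i$, and put
$$g_i=\Gamma_{v_i}(\mu_i),\qquad\gamma=\tfrac14\sqrt{m/T},\qquad N=\frac{72\ell}{\epsilon^2\gamma^2}.$$
Assign $\lceil w_iN\rceil$ users to arm $i$. Each applies $\mathrm{PrivBern}(\epsilon)$ to $\frac12(1+\sin(S/\sqrt m-\psi(v_i)))$. Her bit $Y$ gives the unbiased estimate $(2Y-1)/\tanh(\epsilon/2)$ of $g_i$, which has modulus at most $3/\epsilon$. Let $\hat g_i$ be the average of these estimates. Accept if $\|\hat g\|_w\le\gamma/2$.

If the small coordinates contribute at least $1/(2T)$, Lemma A.1 gives $\|g\|_w\ge\gamma$. Acceptance then forces $\langle\hat g-g,g\rangle_w/\|g\|_w\le-\gamma/2$. This is a sum of independent centred terms whose squared ranges sum to at most $36/(\epsilon^2N)$. By Hoeffding's inequality, the probability is at most $\exp(-\epsilon^2\gamma^2N/72)=e^{-\ell}$.

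Under the hypothesis of (b), Lemma A.1 gives $\|g\|_w\le\gamma/4$. Since $\mathbb E\|\hat g-g\|_w^2\le9K/(\epsilon^2N)$, Markov's inequality bounds the rejection probability by $2K/\ell$.

**Large deviations.** Draw independent standard exponential variables $E_i$, and set
$$r_i^2=\frac{E_i+1/K}{16Tw_i}+\frac1{2m}.$$
Replace $r_i$ by $\infty$ if $w_i=0$ or $r_i>1$. If the large coordinates contribute at least $1/(2T)$, then $\sum_iw_i(\theta_i^2-\frac1{2m})_+\ge1/(4T)$. Hence
$$\mathbb P(|\theta_i|<r_i\text{ for all }i)\le\exp\Big(1-16T\sum_iw_i\big(\theta_i^2-\tfrac1{2m}\big)_+\Big)\le e^{-3}<0.05.$$

Before replacement, $r_i^2$ is at least $1/(2m)$ and has density at most $16Tw_i$. Also $\mathbb E[(E_i+1/K)^{-1}]\le1+\log(1+K)$. After replacement, therefore,
$$\mathbb E\sum_ir_i^{-2}\le W_0:=16T\min\{\log(2m),\,1+\log(1+K)\}\lesssim LT.$$

In one trial, draw the radii and reject if $\sum_ir_i^{-2}>20W_0$. Otherwise check the box with $\eta=0.05$. A trial accepts with probability at most $0.1$ when the large coordinates contribute at least $1/(2T)$. It accepts with probability at least $0.9$ under the hypothesis of (b). A majority over $O(\ell)$ independent trials has error at most $e^{-\ell}$ in both cases. The two tests together use the stated number of users. ∎

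**Correctness of Algorithm 3.** If $\mathsf a(v)\ne\mathsf a(\mu)$, then $\mu\in\mathrm{Alt}(v)$. By Lemma G.1(a), attempt $t$ returns a wrong answer with probability at most $\delta2^{-t}$.

**Number of users.** Let $T^*(\mu)<\infty$ and $v\in\mathcal D$. If $\|v-\mu\|_\infty\le\frac12T^*(\mu)^{-1/2}$, then $v\notin\mathrm{Alt}(\mu)$, so $v$ and $\mu$ have the same alternatives. The triangle inequality gives $T^*(v)\le4T^*(\mu)$. Halving the radii of a nearly optimal box gives $T_\square(v)\le8T_\square(\mu)$ for $v$ close enough to $\mu$. So there is $\rho>0$, independent of $\ell$, such that $\|v-\mu\|_\infty\le\rho$ implies both $R(v)\le8R(\mu)$ and the hypothesis of Lemma G.1(b).

In each attempt, $\|v-\mu\|_\infty\le2\|\hat\mu-\mu\|_\infty+1/\ell$. For large $\ell$, Hoeffding's inequality shows that this exceeds $\rho$ with probability at most $2K\exp(-c\epsilon^2\rho^2\sqrt\ell)$. Because verification requires $R(v)\le\ell$, no attempt uses more than $O(\epsilon^{-2}\ell^2+K\ell)$ users. As $\ell\to\infty$, the expected cost of an attempt is thus at most
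$$C\epsilon^{-2}(1+R(\mu)/m)\,\ell+o(\ell),$$
and its probability of returning an answer tends to one. This gives almost sure stopping. For small $\delta$, attempt $t$ is reached with probability at most $4^{1-t}$. Summing over $t$ completes the proof. ∎

## H Proof of Theorem 5.2

We may assume that the expected number of users is finite. For (a), Lemma C.1(iv) gives $D(\mu,\lambda)\ge\frac14\log(1/\delta)$ for every $\lambda\in\mathrm{Alt}(\mu)$. Combining this with (ii) gives the first term of $U$. Combining it with (iii) and taking the infimum over $\lambda$ gives the second.

For (b), uniform weights show that $T^*(\mu^\circ)\le16K$. Alternatives that move a single arm by $1/4$ show the reverse inequality.

Let $J=1+\lfloor\log_4\min\{m,K/2\}\rfloor$, so that $J\gtrsim L$. For $0\le j<J$, put $p_j=4^j/K$ and $\theta_j=2^{-j}/4$. Let $\pi_j$ be the law of $\lambda$ given by $\lambda_i=\frac12+\theta_j\beta_i$, where the $\beta_i$ are independent $\mathrm{Bernoulli}(p_j)$ variables.

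**Lemma H.1.** *The acceptance probability $f$ of any $m$-pull experiment satisfies*
$$\sum_{j<J}\mathbb E_{\lambda\sim\pi_j}\big(f(\lambda)-f(\mu^\circ)\big)^2\le\frac{60m}K.$$

*Proof.* Fix $j$, and write $p=p_j\le1/2$ and $\theta=\theta_j$. Give each arm a tape of outcomes in $\{\pm1\}$, read in order, with partial sums $S_i(t)$. Let $N_i$ be the number of pulls of arm $i$. Write $\mathbb P_0,\mathbb E_0$ for the law and expectation under $\mu^\circ$.

**Truncated tapes.** Let $t_i$ be the first $t$ with $|S_i(t)|=2^j$ or $t=4^j$. Modify each tape so that all outcomes after $t_i$ are fair. Let $\tilde f(\beta)$ be the acceptance probability with the modified tapes. Let $\mathbb Q$ be the law of the record with these tapes, averaged over $\beta$.

On any initial segment of a modified tape, the likelihood ratio of $\beta_i=1$ to $\beta_i=0$ is at most $\exp(2\theta2^j)=e^{1/2}<2$. The likelihood factorizes over arms. So the posterior probability of $\beta_i=1$ never exceeds $2p$, and under $\mathbb Q$ each pull succeeds with conditional probability in $[\frac12,\frac12+2p\theta]$. By the chain rule,
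$$\mathrm{KL}(\mathbb P_0\|\mathbb Q)\le\frac{16}3m(2p\theta)^2=\frac{4mp}{3K}=:\kappa.\tag{4}$$

**Error of truncation.** Let $M_j=\#\{i:N_i\ge t_i\}$, which is a function of the record. Couple the original and modified tapes. The two runs agree unless some arm with $\beta_i=1$ has $N_i\ge t_i$. Given the record of the modified run, this has probability at most $h=\min\{1,2pM_j\}$.

The triangle inequality in $L^2$ gives $\sqrt{\mathbb E_{\mathbb Q}h}\le\sqrt{\mathbb E_0h}+\|\sqrt{\mathbb Q}-\sqrt{\mathbb P_0}\|_2$. The square of the last norm is at most $\kappa$, by (4). Therefore
$$\mathbb E\big(f(\lambda)-\tilde f(\beta)\big)^2\le\mathbb E_{\mathbb Q}h\le4p\,\mathbb E_0M_j+2\kappa.\tag{5}$$

**Mean and variance.** By (4) and Pinsker's inequality, $(\mathbb E\tilde f-f(\mu^\circ))^2\le\kappa/2$.

For the variance we use tensorization of maximal correlation (Witsenhausen, 1975), in the following direct form. Put $\chi_i=(\beta_i-p)/\sqrt{p(1-p)}$, and let $\xi_i$ be its conditional expectation given the modified tape of arm $i$. The $\xi_i$ are independent and centred. The posterior of $\beta_i=1$ has mean $p$ and is at most $2p$, so
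$$\varrho^2:=\mathbb E\xi_i^2\le\frac p{1-p}\le2p\le1.$$
Let $Y$ be the indicator of acceptance. For $A\subseteq[K]$, we have $\mathbb E[\tilde f\prod_{i\in A}\chi_i]=\mathbb E[Y\prod_{i\in A}\xi_i]$. The products of the $\chi_i$ form an orthonormal basis for functions of $\beta$, and the products of the $\xi_i/\varrho$ are orthonormal. Parseval's identity and Bessel's inequality give
$$\mathrm{Var}\,\tilde f\le\varrho^2\,\mathrm{Var}\,Y\le p/2.$$
Together with (5), these bounds yield
$$\mathbb E_{\pi_j}\big(f(\lambda)-f(\mu^\circ)\big)^2\le8p_j\mathbb E_0M_j+\frac{20m}{3K}p_j+p_j.\tag{6}$$

**Summing over scales.** Put $S_i^*=\max_{t\le N_i}|S_i(t)|$. Arm $i$ is counted in $M_j$ exactly when $4^j\le\max\{(S_i^*)^2,N_i\}$. Hence
$$\sum_j4^jM_j\le\frac43\sum_i\big((S_i^*)^2+N_i\big).$$
Under $\mathbb P_0$, the sum of the outcomes read from arm $i$ is a martingale in the experiment's time. Doob's inequality gives $\mathbb E_0(S_i^*)^2\le4\mathbb E_0N_i$. Since $\sum_iN_i\le m$, it follows that $\sum_jp_j\mathbb E_0M_j\le20m/(3K)$.

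Also $\sum_jp_j\le\frac43\min\{m/K,1/2\}$. Summing (6) over $j$ gives at most $(\frac{160}3+\frac{40}9+\frac43)\frac mK\le\frac{60m}K$. ∎

**Conclusion.** Under $\pi_j$, the number of moved arms is binomial with integer mean $4^j$, so its median is $4^j$. Thus $\|\lambda-\mu^\circ\|_2\ge1/4$ with probability at least $1/2$. Applying Lemma C.1(iv), then Lemma C.1(i) and Lemma H.1,
$$\frac J8\log\frac1\delta\le\sum_{j<J}\mathbb E_{\lambda\sim\pi_j}D(\mu^\circ,\lambda)\le\frac{180\,\epsilon^2m}K\,\mathbb E_{\mu^\circ}[n].$$
Since $J\gtrsim L$ and $T^*(\mu^\circ)=16K$, this gives the second term of $U(1,LT^*(\mu^\circ))\log(1/\delta)$. Part (a) gives the first. ∎
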